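\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Wp}{\mathsf{W}_p}
\newcommand{\RW}[1]{\mathsf{W}_p^{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

\title{Outlier-Robust Optimal Transport:\\ Short Proofs of Duality and Estimation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outlier-robust Wasserstein distance $\RW{\eps}$ compares two distributions after discarding an $\eps$-fraction of each. Nietert, Cummings, and Goldfeld proved two main theorems about it: a risk bound for estimating $\Wp$ under Huber contamination, and a dual form that penalizes the range of the Kantorovich potential. We give short proofs of both at full strength. For duality, we cap the ground cost at a level read off from a convex function of one real variable. An ordinary Kantorovich potential for the capped cost then solves the robust dual. This gives the formula and its maximizer together, on every complete separable metric space. For estimation, two elementary operations on transport plans replace the resilience machinery, and they yield explicit constants and the best possible multiplicative factor.
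\end{abstract}

\section{Introduction}

Optimal transport (OT) measures the discrepancy between probability distributions by the cost of moving one onto the other. For $p\in[1,\infty)$ and probability measures $\mu,\nu$ on a metric space $(\cX,d)$, with set of couplings $\Pi(\mu,\nu)$, the $p$-Wasserstein distance is
\[
\Wp(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\|d\|_{L^p(\gamma)}.
\]
A small amount of remote mass can make this quantity arbitrarily large. As a remedy, \citet{NCG22} introduced the \emph{$\eps$-outlier-robust Wasserstein distance}
\begin{equation}\label{eq:def}
\RW{\eps}(\mu,\nu):=\inf_{\substack{0\le\mu'\le\mu,\ 0\le\nu'\le\nu\\ \mu'(\cX),\,\nu'(\cX)\ge1-\eps}}
\Wp\left(\frac{\mu'}{\mu'(\cX)},\frac{\nu'}{\nu'(\cX)}\right),
\end{equation}
where $\mu'$ and $\nu'$ are nonzero. Their Theorem~1 determines how well $\Wp$ can be estimated from contaminated distributions and bounds the error of $\RW{\eps}$ in this task. Their Theorem~2 is the dual form behind their robust generative models. This paper reproves both.

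\subsection{Contributions}

Our proof of the dual form (Theorem~\ref{thm:dual}) names the optimal potential. Let $T(s)$ be the least cost of transporting mass $1-s$ from $\mu$ to $\nu$, and let $-\lambda$ be the slope of a supporting line to $T$ at $\eps$. Then a classical Kantorovich potential for the cost $d^p\wedge\lambda$ is a robust maximizer. The verification takes three short steps. It uses no reformulation by mass addition, no minimax theorem, no enlargement of the space, no primal minimizers, and no separate existence argument for the robust dual. Like the earlier proofs, it invokes classical Kantorovich duality. We need only the case of a bounded, uniformly continuous cost, and we include its standard proof in Appendix~\ref{app:kant}.

Our proof of the estimation theorem (Theorem~\ref{thm:est}) applies the moment assumption once, to the real random variable $d(X,Y)$. A single resulting inequality gives both the minimax upper bound and the guarantee for $\RW{\eps}$. It also improves the factor $(1-3\eps)^{1/p}$ in that guarantee to the optimal $\big((1-3\eps)/(1-\eps)\big)^{1/p}$.

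\subsection{Related Work}

\citet{NCG22} prove the dual form for compact $\cX$. They first show that removing mass is equivalent to adding it, by disintegrating and rerouting an optimal coupling. They then apply Kantorovich duality, Sion's minimax theorem, and the Arzel\`a--Ascoli theorem. Their extended paper \citep{NCG23} is the closest later work and covers complete separable spaces. It applies Kantorovich duality after adjoining the dummy point of \citet{CM10}, analyzes the potentials of the augmented cost, and obtains a maximizer from a further weak compactness and semicontinuity argument. For estimation, these papers rely on resilience \citep{SCV18,ZJS19}, and the second also develops an approximate triangle inequality from its equivalent primal formulations.

The ingredients of our duality proof have precedents. Pricing untransported mass by a Lagrange multiplier is due to \citet{CM10}; see \citet{Pey25} for the description of the multiplier as a subgradient. \citet{MGSSY21} showed that OT with a total variation penalty is equivalent to OT with a capped cost, and \citet{BSTK23} use the related step of deleting expensive pairs from a plan. For $p=1$, \citet{MLVL23} apply Kantorovich duality to the capped metric to obtain a dual with a range \emph{constraint}, and \citet{WXLX22} give duals for partial $\mathsf{W}_1$ over bounded Lipschitz potentials. Our observation is that one inequality between capped and partial costs, taken at the right cap, already proves the whole range-\emph{penalty} theorem for every $p$, including attainment.

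In the estimation theorem, we keep the estimator and the two-point lower bound of \citet{NCG22}, which follow the approach of \citet{DL88}. Lemma~\ref{lem:thin} is a version for plans of their step of intersecting with the clean measures. The conditional moment bound inside Lemma~\ref{lem:complete} is the usual calculation behind resilience. The saving comes from applying it directly to transport distances.

\paragraph{Notation and Preliminaries.}
Throughout, $(\cX,d)$ is complete and separable, $p\in[1,\infty)$, and $c:=d^p$. We write $\cP(\cX)$ for the Borel probability measures, $C_b(\cX)$ for the bounded continuous functions, $a\wedge b:=\min\{a,b\}$, and $\Range(f):=\sup f-\inf f$. For a symmetric cost $k$, the $k$-transform of $f$ is $f^k(y):=\inf_x\,[k(x,y)-f(x)]$.

For $s\in[0,1]$, let $\Pi_s(\mu,\nu)$ be the set of positive measures $\pi$ on $\cX^2$ of mass $1-s$ whose marginals satisfy $\pi_1\le\mu$ and $\pi_2\le\nu$. Put
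\[
T_{\mu,\nu}(s):=\inf_{\pi\in\Pi_s(\mu,\nu)}\int c\dd\pi .
\]
Since plans can be scaled down, $T_{\mu,\nu}$ is nonincreasing. If $\gamma$ couples two normalized measures in \eqref{eq:def}, then $(1-\eps)\gamma\in\Pi_\eps(\mu,\nu)$. Conversely, for $\eps<1$, the marginals of any $\pi\in\Pi_\eps(\mu,\nu)$ are feasible in \eqref{eq:def}. Therefore
\begin{equation}\label{eq:partial}
(1-\eps)\,\RW{\eps}(\mu,\nu)^p=T_{\mu,\nu}(\eps),
\end{equation}
where both sides vanish for $\eps=1$.

\section{Robust Estimation of $\Wp$}

In the contamination model of \citet{Hub64}, a clean distribution $\mu$ is observed only through some member of
\[
\cB_\eps(\mu):=\{(1-\eps)\mu+\eps\alpha:\alpha\in\cP(\cX)\}.
\]
Fix $q>p$ and $M>0$. Let $\cD_q$ consist of those $\mu\in\cP(\cX)$ with $\|d(\cdot,x_0)\|_{L^q(\mu)}\le M$ for some $x_0\in\cX$, which we call a \emph{center} of $\mu$. The minimax risk is
\[
R(\cD_q,\eps):=\inf_{\hat W:\cP(\cX)^2\to\mathbb R}\ \sup_{\substack{\mu,\nu\in\cD_q\\ \tilde\mu\in\cB_\eps(\mu),\ \tilde\nu\in\cB_\eps(\nu)}}\big|\hat W(\tilde\mu,\tilde\nu)-\Wp(\mu,\nu)\big|.
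\]

\begin{theorem}[Robust estimation]\label{thm:est}
Let $\theta:=1/p-1/q$ and $0\le\eps<1/2$.
\begin{enumerate}
\item[(i)] $R(\cD_q,\eps)\le16(1-2\eps)^{-1/q}M\eps^\theta$.
\item[(ii)] If $\cX$ has two points at distance $M\eps^{-1/q}$, then $R(\cD_q,\eps)\ge\frac12M\eps^\theta$.
\item[(iii)] If $\eps<1/3$, then all $\mu,\nu\in\cD_q$, $\tilde\mu\in\cB_\eps(\mu)$, and $\tilde\nu\in\cB_\eps(\nu)$ satisfy
\[
\left(\frac{1-3\eps}{1-\eps}\right)^{1/p}\Wp(\mu,\nu)-12M\eps^\theta\ \le\ \RW{\eps}(\tilde\mu,\tilde\nu)\ \le\ \Wp(\mu,\nu).
\]
\end{enumerate}
\end{theorem}

For $\eps\le0.49$, we have $(1-2\eps)^{-1/q}\le50$, so the constant in (i) is absolute. Part (iii) implies
\[
\big|\RW{\eps}(\tilde\mu,\tilde\nu)-\Wp(\mu,\nu)\big|\le\big[1-(1-3\eps)^{1/p}\big]\Wp(\mu,\nu)+12M\eps^\theta .
\]
Thus every assertion of \citet[Theorem~1]{NCG22} is included.

The proof, in Appendix~\ref{app:est}, uses two operations. \emph{Thinning} a plan between contaminated measures keeps only the pairs with two clean endpoints, and loses mass at most $2\eps$. \emph{Completing} a partial plan between clean measures couples the leftover mass independently. Under any coupling of $\mu,\nu\in\cD_q$, the distance $d(X,Y)$ is within $2M$ of a constant in $L^q$, so completion changes its $L^p$ average only a little.

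\begin{remark}[Sharpness of the factor]
Take $\mu=\delta_x$ and $\nu=\delta_y$, with $\tilde\mu=(1-\eps)\delta_x+\eps\delta_y$ and $\tilde\nu=\eps\delta_x+(1-\eps)\delta_y$. The best plan of mass $1-\eps$ leaves mass $2\eps$ in place and moves mass $1-3\eps$ from $x$ to $y$. Hence $\RW{\eps}(\tilde\mu,\tilde\nu)^p=\frac{1-3\eps}{1-\eps}\Wp(\mu,\nu)^p$. Since $\mu,\nu\in\cD_q$ for every $M>0$, the factor in (iii) cannot be increased.
\end{remark}

\section{Duality Theory for $\RW{\eps}$}

The next statement contains \citet[Theorem~2]{NCG22}, which is the case of compact $\cX$. No moment assumptions are needed.

\begin{theorem}[Dual form]\label{thm:dual}
Let $\mu,\nu\in\cP(\cX)$ and $\eps\in[0,1]$. If $\eps=0$, assume that $\cX$ is bounded. Then
\begin{align*}
(1-\eps)\,\RW{\eps}(\mu,\nu)^p
&=\max_{f\in C_b(\cX)}\int f\dd\mu+\int f^c\dd\nu-\eps\Range(f)\\
&=\max_{f\in C_b(\cX)}\int f\dd\mu+\int f^c\dd\nu-2\eps\|f\|_\infty ,
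\end{align*}
and the two problems have a common maximizer satisfying $f=(f^c)^c$.
\end{theorem}

The proof is in Appendix~\ref{app:dual}. Its idea is that capping the cost at $\lambda$ acts on both sides of the problem. On the primal side, paying the cap for a pair is the same as discarding that pair at price $\lambda$. If $\lambda$ is the price at which it is optimal to discard mass $\eps$, every coupling has capped cost at least $T_{\mu,\nu}(\eps)+\lambda\eps$. On the dual side, the cap forces potentials to have range at most $\lambda$. The surplus $\lambda\eps$ therefore covers the penalty $\eps\Range(f)$.

\begin{remark}[General costs]\label{rem:costs}
With $T_{\mu,\nu}(\eps)$ on the left-hand side, the proof applies unchanged to $c=h\circ d$ for any continuous nondecreasing $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. Indeed, $h\wedge\lambda$ is bounded, monotone, and continuous, hence uniformly continuous. This recovers the more general dual form of \citet{NCG23}. Their accompanying description of the discarded mass is derived in Appendix~\ref{app:cons}.
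\end{remark}

\section{Summary and Concluding Remarks}

Both main theorems on $\RW{\eps}$ follow from passing between partial plans and full couplings. Completing a partial plan gives the estimation bounds, and restricting a coupling to its cheap pairs gives the dual form. The second argument also shows that, once one scalar $\lambda$ is known, a robust optimal potential can be found by solving an ordinary OT problem on the original space with the original marginals.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2023)]{BSTK23}
Y.~Bai, B.~Schmitzer, M.~Thorpe, and S.~Kolouri. Sliced optimal partial transport. In \emph{CVPR}, 2023. arXiv:2212.08049.

\bibitem[Caffarelli and McCann(2010)]{CM10}
L.~A. Caffarelli and R.~J. McCann. Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. \emph{Annals of Mathematics}, 171(2):673--730, 2010.

\bibitem[Donoho and Liu(1988)]{DL88}
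D.~L. Donoho and R.~C. Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, 16(2):552--586, 1988.

\bibitem[Huber(1964)]{Hub64}
P.~J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\bibitem[Ma et~al.(2023)]{MLVL23}
Y.~Ma, H.~Liu, D.~La~Vecchia, and M.~Lerasle. Inference via robust optimal transportation: theory and methods. arXiv:2301.06297, 2023.

\bibitem[Mukherjee et~al.(2021)]{MGSSY21}
D.~Mukherjee, A.~Guha, J.~Solomon, Y.~Sun, and M.~Yurochkin. Outlier-robust optimal transport. In \emph{ICML}, 2021.

\bibitem[Nietert et~al.(2022)]{NCG22}
S.~Nietert, R.~Cummings, and Z.~Goldfeld. Outlier-robust optimal transport: duality, structure, and statistical analysis. In \emph{AISTATS}, PMLR 151:11691--11719, 2022. Statements are cited from arXiv:2111.01361.

\bibitem[Nietert et~al.(2023)]{NCG23}
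S.~Nietert, R.~Cummings, and Z.~Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237, 2023.

\bibitem[Peyr\'e(2025)]{Pey25}
G.~Peyr\'e. Optimal transport for machine learners. arXiv:2505.06589, 2025.

\bibitem[Steinhardt et~al.(2018)]{SCV18}
J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 2018.

\bibitem[Villani(2009)]{Vil09}
C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Wang et~al.(2022)]{WXLX22}
Z.-M. Wang, N.~Xue, L.~Lei, and G.-S. Xia. Partial Wasserstein adversarial network for non-rigid point set registration. In \emph{ICLR}, 2022.

\bibitem[Zhu et~al.(2019)]{ZJS19}
B.~Zhu, J.~Jiao, and J.~Steinhardt. Generalized resilience and robust statistics. arXiv:1909.08755, 2019.

\end{thebibliography}

\appendix

\section{Proofs of Main Results}

The two proofs are independent of each other.

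\subsection{Preliminary Results}

Theorem~\ref{thm:est} uses the triangle inequality for $\Wp$ and no other result from OT. Theorem~\ref{thm:dual} uses the following textbook case of Kantorovich duality \citep[Theorem~5.10]{Vil09}, which is also proved in Appendix~\ref{app:kant}.

\begin{fact}\label{fact:kant}
Let $k:\cX^2\to\mathbb R$ be symmetric, bounded, and uniformly continuous, and let $\mu,\nu\in\cP(\cX)$. There are $f,g\in C_b(\cX)$ with $g=f^k$, $f=g^k$, and
\[
\int f\dd\mu+\int g\dd\nu=\inf_{\gamma\in\Pi(\mu,\nu)}\int k\dd\gamma .
\]
\end{fact}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}

\begin{lemma}[Thinning]\label{lem:thin}
If $\tilde\mu\in\cB_\eps(\mu)$, $\tilde\nu\in\cB_\eps(\nu)$, and $0\le t<1-2\eps$, then
\[
T_{\mu,\nu}\left(\frac{t+\eps}{1-\eps}\right)\le\frac{T_{\tilde\mu,\tilde\nu}(t)}{1-\eps}.
\]
\end{lemma}

\begin{proof}
Write $(1-\eps)\mu=u\tilde\mu$ and $(1-\eps)\nu=v\tilde\nu$ with densities $u,v:\cX\to[0,1]$. For $\pi\in\Pi_t(\tilde\mu,\tilde\nu)$, the measure $u(x)v(y)\,\pi$ costs no more than $\pi$, and its marginals are at most $(1-\eps)\mu$ and $(1-\eps)\nu$. Its mass is at least $1-t-2\eps$, because
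\[
\int\big(1-u(x)v(y)\big)\dd\pi\le\int(1-u)\dd\tilde\mu+\int(1-v)\dd\tilde\nu=2\eps .
\]
Scale it down to mass $1-t-2\eps$ and divide by $1-\eps$.
\end{proof}

\begin{lemma}[Completion]\label{lem:complete}
If $\mu,\nu\in\cD_q$ and $0\le s<1$, then
\[
\Wp(\mu,\nu)\le\RW{s}(\mu,\nu)+4Ms^\theta(1-s)^{-1/q}.
\]
\end{lemma}

\begin{proof}
We may assume $s>0$. Take any plan $(1-s)\pi\in\Pi_s(\mu,\nu)$. Let $\rho$ be the product of the normalizations of $\mu-(1-s)\pi_1$ and $\nu-(1-s)\pi_2$. Then $\gamma:=(1-s)\pi+s\rho$ couples $\mu$ and $\nu$.

Let $x_0,y_0$ be centers of $\mu,\nu$, and put $D:=d(x_0,y_0)$. From $|d(x,y)-D|\le d(x,x_0)+d(y,y_0)$ we get $\|d-D\|_{L^q(\gamma)}\le2M$. Since $\pi,\rho$ are probability measures and $p<q$, the numbers $a:=\|d\|_{L^p(\pi)}$ and $b:=\|d\|_{L^p(\rho)}$ satisfy
\[
|a-D|\le\|d-D\|_{L^q(\pi)}\le\frac{2M}{(1-s)^{1/q}},\qquad
|b-D|\le\|d-D\|_{L^q(\rho)}\le\frac{2M}{s^{1/q}}.
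\]
Hence $|b-a|\le4Ms^{-1/q}(1-s)^{-1/q}$. Minkowski's inequality on a two-point space gives
\[
\Wp(\mu,\nu)\le\big((1-s)a^p+sb^p\big)^{1/p}\le a+s^{1/p}|b-a|\le a+4Ms^\theta(1-s)^{-1/q}.
\]
By \eqref{eq:partial}, the infimum of $a$ over $\pi$ is $\RW{s}(\mu,\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
(i) Given $\tilde\mu,\tilde\nu$, choose any $\hat\mu,\hat\nu\in\cD_q$ with $\tilde\mu\in\cB_\eps(\hat\mu)$ and $\tilde\nu\in\cB_\eps(\hat\nu)$, and output $\Wp(\hat\mu,\hat\nu)$. The clean pair $\mu,\nu$ shows that such a choice exists for every input occurring in the risk. Now $\tilde\mu$ is a contamination of both $\mu$ and $\hat\mu$, and $T_{\tilde\mu,\tilde\mu}(0)=0$. So Lemma~\ref{lem:thin} with $t=0$ gives $\RW{s}(\mu,\hat\mu)=0$ for $s=\eps/(1-\eps)\le2\eps$. As $\theta\le1$, Lemma~\ref{lem:complete} yields $\Wp(\mu,\hat\mu)\le8M\eps^\theta(1-2\eps)^{-1/q}$. The same bound holds for $\Wp(\nu,\hat\nu)$, and the triangle inequality proves (i).

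(ii) Let $d(x,y)=M\eps^{-1/q}$ and $\kappa:=(1-\eps)\delta_x+\eps\delta_y$, so that $\kappa,\delta_x\in\cD_q$. The observation $(\kappa,\delta_x)$ can arise from either of the clean pairs $(\delta_x,\delta_x)$ and $(\kappa,\delta_x)$. Their Wasserstein distances are $0$ and $M\eps^\theta$, so every estimate errs by at least $M\eps^\theta/2$ on one of them.

(iii) If $\gamma\in\Pi(\mu,\nu)$, then $(1-\eps)\gamma\in\Pi_\eps(\tilde\mu,\tilde\nu)$, which gives the upper bound. For the lower bound, put $s:=2\eps/(1-\eps)\le3\eps<1$. By \eqref{eq:partial} and Lemma~\ref{lem:thin} with $t=\eps$, followed by Lemma~\ref{lem:complete},
\[
\RW{\eps}(\tilde\mu,\tilde\nu)\ge(1-s)^{1/p}\,\RW{s}(\mu,\nu)\ge(1-s)^{1/p}\,\Wp(\mu,\nu)-4Ms^\theta(1-s)^\theta .
\]
Here $1-s=(1-3\eps)/(1-\eps)$, and the subtracted term is at most $12M\eps^\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dual}}\label{app:dual}

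\begin{proof}
Write $T:=T_{\mu,\nu}$ and $J(f):=\int f\dd\mu+\int f^c\dd\nu-\eps\Range(f)$. By \eqref{eq:partial}, the first claim is that $\max J=T(\eps)$. For $f\in C_b(\cX)$, the function $f^c$ is upper semicontinuous. Since $c\ge0$ and $c(y,y)=0$, it satisfies
\begin{equation}\label{eq:sandwich}
-\sup f\le f^c\le-f\le-\inf f .
\end{equation}

\emph{Step 1: Weak duality.} Let $f\in C_b(\cX)$ and $\pi\in\Pi_\eps(\mu,\nu)$. The positive measures $\mu-\pi_1$ and $\nu-\pi_2$ have mass $\eps$, so \eqref{eq:sandwich} gives
\[
\int c\dd\pi\ge\int f\dd\pi_1+\int f^c\dd\pi_2\ge\int f\dd\mu-\eps\sup f+\int f^c\dd\nu+\eps\inf f=J(f).
\]
Thus $J\le T(\eps)$.

\emph{Step 2: The cap.} We find $\lambda\in[0,\infty)$ such that
\begin{equation}\label{eq:cap}
\int(c\wedge\lambda)\dd\gamma\ge T(\eps)+\lambda\eps\qquad\text{for all }\gamma\in\Pi(\mu,\nu).
\end{equation}
For $\eps=0$ take $\lambda=\sup c$, and for $\eps=1$ take $\lambda=0$. Let $0<\eps<1$. The nonincreasing function $T$ is convex, since plans can be mixed. It is finite on $(0,1]$, since $\mu\otimes\nu$ can be restricted to $\{c\le r\}$ for large $r$. So it has a supporting line at $\eps$ of some slope $-\lambda\le0$. That is, $T(s)+\lambda s\ge T(\eps)+\lambda\eps$ for all $s\in[0,1]$. Given $\gamma$, put $s:=\gamma(\{c>\lambda\})$. The restriction of $\gamma$ to $\{c\le\lambda\}$ lies in $\Pi_s(\mu,\nu)$, so
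\[
\int(c\wedge\lambda)\dd\gamma=\int_{\{c\le\lambda\}}c\dd\gamma+\lambda s\ge T(s)+\lambda s\ge T(\eps)+\lambda\eps .
\]

\emph{Step 3: The potential.} Take $f,g$ from Fact~\ref{fact:kant} for the bounded Lipschitz cost $k:=c\wedge\lambda$. Both are $k$-transforms and $0\le k\le\lambda$, so both have range at most $\lambda$. By \eqref{eq:sandwich}, $f^c\le-\inf f\le\lambda-\sup f$, and hence
\[
g=f^k=f^c\wedge(\lambda-\sup f)=f^c .
\]
In the same way $f=g^c$, so $f=(f^c)^c$. Now \eqref{eq:cap} gives
\[
J(f)=\inf_{\gamma\in\Pi(\mu,\nu)}\int k\dd\gamma-\eps\Range(f)\ge T(\eps)+\lambda\eps-\eps\lambda=T(\eps).
\]
With Step 1, this shows that $f$ maximizes $J$ and that the maximum is $T(\eps)$.

Finally, the sup-norm objective never exceeds $J$, because $\Range(\cdot)\le2\|\cdot\|_\infty$. Adding a constant to $f$ preserves both $J(f)$ and the identity $f=(f^c)^c$. Choose the constant so that $\sup f=-\inf f$. The two objectives then agree at $f$, which therefore maximizes both.
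\end{proof}

\section{Supplementary Results and Discussion}

\subsection{Classical Duality for Bounded Costs}\label{app:kant}

For completeness, we recall the standard derivation of Fact~\ref{fact:kant} from finite linear programming.

\begin{proof}[Proof of Fact~\ref{fact:kant}]
Let $K$ be the infimum in the statement, and let $\omega$ be a bounded nondecreasing modulus of continuity for $k$ in each variable. Fix a dense sequence $(z_i)$. Given $n$, partition $\cX$ into Borel sets $A_1,\dots,A_n$ by assigning each point to its first nearest neighbor among $z_1,\dots,z_n$. By dominated convergence,
\[
\eta_n:=\int\omega\Big(\min_{i\le n}d(x,z_i)\Big)\dd(\mu+\nu)(x)\longrightarrow0 .
\]
Linear programming duality gives $w_{ij}\ge0$ with row sums $\mu(A_i)$ and column sums $\nu(A_j)$, and numbers $a_i,b_j$ with $a_i+b_j\le k(z_i,z_j)$, such that
\[
V_n:=\sum_{i,j}w_{ij}\,k(z_i,z_j)=\sum_ia_i\,\mu(A_i)+\sum_jb_j\,\nu(A_j).
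\]
The coupling $\sum_{w_{ij}>0}w_{ij}\,\mu(\cdot\,|A_i)\otimes\nu(\cdot\,|A_j)$ shows that $K\le V_n+\eta_n$. The functions $f_n:=\min_{j\le n}[k(\cdot,z_j)-b_j]$ and $g_n:=f_n^k$ have modulus $\omega$ and satisfy $f_n(z_i)\ge a_i$ and $g_n(z_j)\ge b_j$. Therefore
\[
\int f_n\dd\mu+\int g_n\dd\nu\ge V_n-\eta_n\ge K-2\eta_n .
\]
Add opposite constants to $f_n$ and $g_n$ so that $f_n(z_1)=0$. Both sequences are then uniformly bounded and equicontinuous, so a diagonal subsequence converges pointwise to some $f_*,g_*\in C_b(\cX)$. We have $f_*(x)+g_*(y)\le k(x,y)$ and, by dominated convergence, $\int f_*\dd\mu+\int g_*\dd\nu\ge K$.

Set $g:=f_*^k\ge g_*$ and $f:=g^k\ge f_*$. These are bounded with modulus $\omega$, and $g\le f^k\le f_*^k=g$. Also $\int f\dd\mu+\int g\dd\nu\ge K$. Integrating $f(x)+g(y)\le k(x,y)$ against couplings gives the reverse inequality.
\end{proof}

\subsection{Discarded Mass and Mass Addition}\label{app:cons}

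Two structural results of \citet{NCG22,NCG23} follow quickly from the proof above. Let $0<\eps\le1$ and let $f$ maximize $J$. The cost may be any of those in Remark~\ref{rem:costs}.

First, keeping the slack in Step 1 and using $f^c\le-f$ gives, for all $\pi\in\Pi_\eps(\mu,\nu)$,
\[
\int c\dd\pi-T(\eps)\ge\int(\sup f-f)\dd(\mu-\pi_1)+\int(f-\inf f)\dd(\nu-\pi_2).
\]
For optimal $\pi$ both integrals on the right vanish. Since $f$ is continuous, $\supp(\mu-\pi_1)\subseteq\argmax f$ and $\supp(\nu-\pi_2)\subseteq\argmin f$.

Second, the mass addition formula, from which the original duality proof starts, becomes a corollary. It says that $T(\eps)$ is the infimal cost of coupling $\mu+\alpha$ with $\nu+\beta$, over positive measures $\alpha,\beta$ of mass $\eps$. By \eqref{eq:sandwich}, any such coupling costs at least
\[
\int f\dd(\mu+\alpha)+\int f^c\dd(\nu+\beta)\ge J(f)=T(\eps).
\]
The converse is the easy direction in \citet{NCG22}. Given $\pi\in\Pi_\eps(\mu,\nu)$, take $\alpha=\nu-\pi_2$ and $\beta=\mu-\pi_1$, and add the mass $\alpha+\beta$ to $\pi$ along the diagonal at no cost.

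\end{document}
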